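\documentclass[12pt, reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3.2cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label={\rm (\roman*)}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\ray}{\mathrm{ray}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\dist}{\mathrm{dist}}

\title[Representations of cones by closed bounded sets]{Representations of cones by closed bounded sets and applications to decision theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent
Let $X$ be a real locally convex Hausdorff space. Leonetti and Principi proved that every proper cone $C\subseteq X$ containing $0$ can be written as
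$$
C=\{x\in X: \forall K\in\mathscr{K}, \exists f\in K,\,\, f(x)\ge 0\},
$$
where $\mathscr{K}$ is a family of open half-spaces of the dual. For every such $X$, we determine the cones for which the members of $\mathscr{K}$ can be taken convex, equicontinuous, and strongly closed. For Banach spaces the answer is a dichotomy: norm-closed bounded convex sets represent exactly the closed cones if $X$ is reflexive, and all cones containing $0$ if it is not.

Next, we ask when the translates of one fixed set represent all cones containing $0$. For a Banach space $X$ of dimension at least two, such a set exists if and only if $X$ has an equivalent strictly convex norm. In that case, it can be chosen norm-closed if and only if $X$ is not Asplund, and norm-closed and convex if $X$ contains $\ell_1$. We give applications to reflexive preferences satisfying the independence axiom, over lotteries and over acts on a finite state space.
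\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Cones encode orders in functional analysis, feasible directions in optimization, and preferences in economics. In each of these settings, one wants to test membership in a cone by linear functionals. For closed convex cones this is done by the bipolar theorem \cite{AT}, which underlies the theory of expected utility without completeness \cite{Aumann, DMO}. For more general cones a second quantifier is needed. Formulas with two quantifiers were found by Lehrer and Teper \cite{LT} for preferences over acts, by Nishimura and Ok \cite{NO} for reflexive relations on metric spaces, and by Hara, Ok, and Riella \cite{HOR} for preferences over lotteries; see also \cite{Leo}.

Leonetti and Principi \cite[Theorem 2.2]{LP} isolated the geometric statement behind the linear case. If $C$ is a proper cone containing $0$ in a locally convex Hausdorff space $X$, then there is a family $\mathscr{K}$ of open half-spaces of the dual $X'$ such that $x\in C$ exactly when
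$$
\forall K\in\mathscr{K},\ \exists f\in K,\quad f(x)\ge 0.
$$
They also showed that, in a Banach space, families of weak$^\star$ compact convex sets give precisely the closed cones \cite[Theorem 3.14]{LP}. The min-max formulas for continuous positively homogeneous functions, such as those of \cite{AGH}, likewise lead to closed cones.

How small and how regular can the sets $K$ be when the cone is arbitrary? In a normed space, a half-space can be replaced by a bounded convex set (intersect it with the ball) or by a closed convex set (take a hyperplane inside it). Our main result, Theorem \ref{thm:main}, decides when both can be achieved at once. It describes, in every locally convex Hausdorff space, the cones represented by convex, equicontinuous, strongly closed sets. In particular, \emph{in a nonreflexive Banach space every cone containing $0$ is represented by norm-closed bounded convex sets}. In Section \ref{sec:universal} we go further, and require all the sets, for all the cones, to be translates of a single one.

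For a Banach space $X$ of dimension at least two, the outcome is that all cones containing $0$ can be represented by:
\begin{enumerate}
\item countable sets if and only if $X'$ is weak$^\star$ separable (Proposition \ref{prop:dense});
\item norm-closed bounded sets if and only if $X$ is infinite dimensional (Corollary \ref{cor:normed});
\item norm-closed bounded convex sets if and only if $X$ is not reflexive (Corollary \ref{cor:normed});
\item translates of one set if and only if $X$ has an equivalent strictly convex norm (Theorem \ref{thm:universal});
\item translates of one norm-closed set if and only if $X$ has such a norm and is not Asplund (Theorem \ref{thm:universal});
\item translates of one norm-closed convex set if $X$ has such a norm and contains $\ell_1$ (Theorem \ref{thm:universal}).
\end{enumerate}
We prove the converse of (vi) for Banach lattices, and leave it open in general.

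Items (v) and (vi) involve closed bounded sets on which no nonzero functional from a given space attains its supremum. Sets of this kind appear in \cite{BT, Fonf, HM}. The closest result is due to Morris \cite{Morris}: if $X$ is weakly compactly generated and contains $\ell_1$, then $X'$ has a closed bounded convex subset on which no nonzero $x\in X$ attains its supremum. Our construction does not need weak compact generation, and it also prescribes the support function, as the representation of cones requires.

Section \ref{sec:appl} contains two applications. Consider the reflexive relations satisfying the independence axiom on the lotteries over a separable metric space $Z$ with at least three points. Corollary \ref{cor:lotteries} shows that they are all represented by translates of one closed bounded convex set of utilities if and only if $Z$ is not compact. For noncompact $Z$, this sharpens \cite[Theorem 1]{HOR}. Corollary \ref{cor:acts} characterizes the relations on Anscombe--Aumann acts with finitely many states which are represented by sets of probability--utility pairs. This concerns the question \cite[OP4]{HOR}, for which \cite[Corollary 4.4]{LP} gives state dependent utilities.

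\section{Main Results}\label{sec:main}

All vector spaces are real, and $\mathbf{N}=\{1,2,\ldots\}$. We keep the terminology of \cite{LP}. A \emph{cone} is a nonempty set which is stable under multiplication by positive scalars, and it is \emph{pointed} if it contains $0$. We write $\cone(S):=\{\lambda s:\lambda>0, s\in S\}$ and, for $x\neq 0$, $\ray(x):=\cone(\{x\})$.

Let $(X,Y)$ be a dual pair, so that each of the two spaces separates the points of the other. The weak$^\star$ topology of $Y$ is $\sigma(Y,X)$. When $X$ is given as a locally convex Hausdorff space, $Y$ is its dual, and closedness in $X$ refers to the given topology. For $x\in X$ and nonempty $K\subseteq Y$, set
$$
G_x:=\{y\in Y:\langle x,y\rangle<0\},\qquad h_K(x):=\sup\nolimits_{y\in K}\langle x,y\rangle,
$$
$$
N(K):=\{x\in X:\forall y\in K,\,\,\langle x,y\rangle<0\}.
$$

\begin{defi}[\cite{LP}]
A nonempty family $\mathscr{K}$ of nonempty subsets of $Y$ \emph{represents} a cone $C\subseteq X$ if
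\begin{equation}\label{eq:rep}
C=\{x\in X:\forall K\in\mathscr{K},\exists y\in K,\,\,\langle x,y\rangle\ge 0\},
\end{equation}
that is, if $X\setminus C=\bigcup_{K\in\mathscr{K}}N(K)$.
\end{defi}

We begin by reducing the problem to one about single sets.

\begin{lem}\label{lem:rays}
Let $\mathscr{A}$ be a collection of nonempty subsets of $Y$, one of which contains $0$.
\begin{enumerate}
\item A pointed cone $C$ is represented by a subfamily of $\mathscr{A}$ if and only if, for each $x\notin C$, there is $K\in\mathscr{A}$ with $x\in N(K)\subseteq X\setminus C$.
\item All pointed cones are represented by subfamilies of $\mathscr{A}$ if and only if, for each $x\neq 0$, there is $K\in\mathscr{A}$ with $N(K)=\ray(x)$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) restates the definition; the set containing $0$ takes care of $C=X$. In (ii), the condition is sufficient because the complement of a pointed cone is a union of rays. For necessity, apply (i) to the pointed cone $X\setminus\ray(x)$, and note that $N(K)$ is stable under positive scalars.
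\end{proof}

We will repeatedly use the following fact on linear functionals $f\neq 0$ and $g$ on a vector space:
\begin{equation}\label{eq:linear}
g\le 0\text{ on }\{f<0\}\quad\Longrightarrow\quad g=\lambda f\text{ for some }\lambda\ge 0.
\end{equation}
To see it, pick $v$ with $f(v)=-1$. If $w\in\ker f$, then $g(v+tw)\le 0$ for all real $t$, so $g(w)=0$. Hence $g=-g(v)f$.

The least possible cardinality of the sets is easy to find.

\begin{prop}\label{prop:dense}
Let $(X,Y)$ be a dual pair and $\kappa$ an infinite cardinal. All pointed cones of $X$ are represented by sets of cardinality at most $\kappa$ if and only if $Y$ has a weak$^\star$ dense subset $P$ of cardinality at most $\kappa$. In that case, each proper pointed cone $C$ is represented by $\{P\cap G_x:x\notin C\}$.
\end{prop}
\begin{proof}
We may assume $X\neq\{0\}$. Fix $x\neq 0$.

\textsc{If part.} The set $G_x$ is nonempty and weak$^\star$ open, so $P\cap G_x$ is dense in it. Thus each $z\in N(P\cap G_x)$ is nonzero and is nonpositive on $G_x$. By \eqref{eq:linear}, $N(P\cap G_x)=\ray(x)$.

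\textsc{Only If part.} By Lemma \ref{lem:rays}, $N(K)=\ray(x)$ for some $K$ with $|K|\le\kappa$. If $z\in X$ vanishes on $K$, then $x+\mathbf{R}z\subseteq\ray(x)$, so $z=0$. Hence the rational span of $K$ is weak$^\star$ dense.
\end{proof}

For the rest of this section, $X$ is a locally convex Hausdorff space, with completion $\widetilde{X}$. Given a continuous seminorm $p$, put
$$
B_p:=\{y\in Y:\forall x\in X,\,\,|\langle x,y\rangle|\le p(x)\}.
$$
This set is weak$^\star$ compact, and its annihilator in $X$ is $\ker p$. A subset of $Y$ is equicontinuous when it is contained in some $B_p$. The strong topology of $Y$ is that of uniform convergence on bounded subsets of $X$.

\begin{defi}
A set $K\subseteq Y$ is \emph{admissible} if it is nonempty, convex, equicontinuous, and strongly closed. The space $X$ has \emph{property} (R) if each bounded subset of $X$ is relatively weakly compact in $\widetilde{X}$.
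\end{defi}

If $X$ is normed, then the admissible sets are the nonempty norm-closed bounded convex sets, and (R) says that $\widetilde{X}$ is reflexive. If $X$ is complete, then (R) is semireflexivity. We can now state our main result.

\begin{thm}\label{thm:main}
Let $X$ be a locally convex Hausdorff space and $C\subseteq X$ a pointed cone.
\begin{enumerate}
\item If $X$ has property \textup{(R)}, then $C$ is represented by admissible sets if and only if $C$ is closed.
\item If $X$ fails property \textup{(R)}, then $C$ is represented by admissible sets if and only if
\begin{equation}\label{eq:kernels}
C=\bigcap\nolimits_p\,(C+\ker p),
\end{equation}
where $p$ ranges over the continuous seminorms on $X$.
\end{enumerate}
Consequently, if $\dim X\ge 2$, then all pointed cones are represented by admissible sets if and only if $X$ fails \textup{(R)} and admits a continuous norm.
\end{thm}

For Banach spaces, part (i) follows from \cite[Theorem 3.14]{LP}. The sets needed in part (ii) come from the next lemma.

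\begin{lem}\label{lem:key}
Let $p$ be a continuous seminorm, $M>0$, and $P\subseteq MB_p$ a set whose weak$^\star$ closure contains $B_p$. Let $(x_n)$ be a bounded sequence in $X$ such that no element of $P$ vanishes at every $x_n$. Define
$$
q(y):=\sum_{n\in\mathbf{N}}2^{-n}\langle x_n,y\rangle^2
\quad\text{and}\quad
K_x:=\{y\in P:\langle x,y\rangle+q(y)\le 0\}.
$$
If $p(x)>0$, then $K_x$ is nonempty and relatively weak$^\star$ closed in $P$, it is convex whenever $P$ is, and
$$
x\in N(K_x)\subseteq\cone(x+\ker p).
$$
\end{lem}
\begin{proof}
The function $q$ is convex. It is weak$^\star$ continuous on $MB_p$, since the series converges uniformly there. This gives the assertions on closedness and convexity.

Since $p(x)>0$, the set $B_p\cap G_x$ is nonempty. Let $v$ be any of its points. For small $t\in(0,1)$ we have $tv\in B_p$ and
$$
\langle x,tv\rangle+q(tv)=t\langle x,v\rangle+t^2q(v)<0.
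$$
Some net in $P$ converges weak$^\star$ to $tv$, and by continuity it is eventually in $K_x$. Thus $K_x$ is nonempty and its weak$^\star$ closure contains $tv$. Moreover, $x\in N(K_x)$ because $q>0$ on $P$.

Now let $z\in N(K_x)$. By the previous paragraph, $\langle z,v\rangle\le 0$ for all $v\in B_p\cap G_x$. By scaling, the same holds on $L\cap G_x$, where $L$ is the vector space $\bigcup_{t>0}tB_p$. By \eqref{eq:linear}, there is $\lambda\ge 0$ such that $z-\lambda x$ vanishes on $L$, that is, $z-\lambda x\in\ker p$. Finally, $\lambda\neq 0$, since $z$ is negative on the nonempty set $K_x\subseteq L$.
\end{proof}

We also use two classical results. By Grothendieck's completeness theorem, a linear functional on $Y$ is the evaluation at a point of $\widetilde{X}$ if and only if it is weak$^\star$ continuous on every $B_p$; see \cite[IV.6]{SW}. By Eberlein's theorem, a subset of a complete locally convex Hausdorff space is relatively weakly compact if each of its sequences has a weak cluster point in the space; see \cite[IV.11]{SW}.

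\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $\psi$ be a strongly continuous linear functional on $Y$. Then $|\psi|\le 1$ on the polar of some bounded absolutely convex set $D\subseteq X$. By the bipolar theorem, $\psi$ is a pointwise limit of evaluations at points of $D$. By (R), it is the evaluation at a point of $\widetilde{X}$, hence it is weak$^\star$ continuous on every $B_p$.

An admissible set $K\subseteq B_p$ is the intersection of $B_p$ with half-spaces determined by such functionals. Therefore $K$ is weak$^\star$ compact, and $N(K)=\{h_K<0\}$. The latter set is open, because $|h_K(x)-h_K(z)|\le p(x-z)$. So every cone represented by admissible sets is closed.

Conversely, suppose that $C$ is closed and fix $x\notin C$. Choose a continuous seminorm $p$ with $p(c-x)\ge 1$ for all $c\in C$, and put
$$
K:=\{y\in B_p:\langle x,y\rangle\le-1\}.
$$
Given $c\in C$, the sublinear function $s(z):=\inf_{t\ge 0}p(z+tc)$ satisfies $s\le p$, $s(-c)=0$, and $s(-x)\ge 1$. The Hahn--Banach theorem gives a linear functional $y\le s$ which agrees with $s$ at $-x$. Then $y\in K$ and $\langle c,y\rangle\ge 0$. Hence $K$ is admissible and $x\in N(K)\subseteq X\setminus C$, so Lemma \ref{lem:rays} applies.

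\medskip

(ii) \textsc{Only If part.} Let $x\notin C$, and pick an admissible $K\subseteq B_p$ with $x\in N(K)\subseteq X\setminus C$. Then $x+\ker p\subseteq N(K)$, so $x\notin C+\ker p$.

\medskip

\textsc{If part.} Since (R) fails, Eberlein's theorem gives a bounded sequence $(x_n)$ in $X$ with no weak cluster point in $\widetilde{X}$. By Tychonoff's theorem, the functionals $\langle x_n,\cdot\rangle$ have a cluster point $\varphi$ in $\mathbf{R}^Y$. It is linear, and
\begin{equation}\label{eq:phi}
\forall y\in Y,\quad|\varphi(y)|\le\sup\nolimits_n|\langle x_n,y\rangle|.
\end{equation}
In particular, $\varphi$ is strongly continuous and is bounded on each $B_p$.

As $\varphi$ is not the evaluation at a point of $\widetilde{X}$, it is weak$^\star$ discontinuous on some $B_{p_0}$. So there are $\delta>0$ and a net $(y_\alpha)$ in $B_{p_0}$, with weak$^\star$ limit $y\in B_{p_0}$, such that $|\varphi(y_\alpha-y)|\ge\delta$ for all $\alpha$. The vectors $w_\alpha:=(y_\alpha-y)/\varphi(y_\alpha-y)$ satisfy
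$$
w_\alpha\in(2/\delta)B_{p_0},\qquad\varphi(w_\alpha)=1,\qquad w_\alpha\to 0\text{ weak}^\star.
$$

Fix $x\notin C$. By \eqref{eq:kernels}, there is a continuous seminorm $p$ such that $x+\ker p$ misses $C$, and we may enlarge $p$ so that $p\ge p_0$. Note that $p(x)>0$, because $0\in C$. Define
$$
M:=1+\frac{2}{\delta}\Big(1+\sup_{B_p}|\varphi|\Big)
\quad\text{and}\quad
P:=\{v\in MB_p:\varphi(v)=1\}.
$$
For each $v\in B_p$, the net $v+(1-\varphi(v))w_\alpha$ lies in $P$ and converges weak$^\star$ to $v$. By \eqref{eq:phi}, no element of $P$ vanishes at every $x_n$. Hence Lemma \ref{lem:key} applies. Since $P$ is admissible, so is $K_x$, and
$$
x\in N(K_x)\subseteq\cone(x+\ker p)\subseteq X\setminus C.
$$
We conclude by Lemma \ref{lem:rays}.

\medskip

For the last assertion, a continuous norm makes \eqref{eq:kernels} true for every $C$. Conversely, let $C:=X\setminus\ray(x)$ with $x\neq 0$. This cone is not closed, since $\dim X\ge 2$. If it is represented by admissible sets, then (R) fails and $x+\ker p\subseteq\ray(x)$ for some $p$. Such a $p$ is a norm.
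\end{proof}

The set $P$ above is an affine version of the norming hyperplanes in duals of nonreflexive Banach spaces, which go back to Dixmier \cite{Dix}.

\begin{cor}\label{cor:normed}
Let $X$ be a normed space with $\dim X\ge 2$. All pointed cones of $X$ are represented by:
\begin{enumerate}
\item norm-closed bounded convex sets if and only if $\widetilde{X}$ is not reflexive;
\item norm-closed bounded sets if and only if $X$ is infinite dimensional.
\end{enumerate}
\end{cor}
\begin{proof}
Part (i) is contained in Theorem \ref{thm:main}. In finite dimension, closed bounded sets are compact, so they represent only closed cones. This gives the necessity in (ii).

If $X$ is infinite dimensional, Riesz's lemma gives unit vectors $x_n$ at mutual distance at least $1/2$. Consider the norm-closed bounded set
$$
P:=\{y\in Y:\|y\|\le 11\text{ and }\sup\nolimits_n|\langle x_n,y\rangle|\ge 1\}.
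$$
Let $F\subseteq X$ be a finite dimensional subspace. Some $x_n$ has distance at least $1/5$ from $F$, for otherwise $F$ would contain a bounded $1/10$-separated sequence. So there is $w\in Y$ vanishing on $F$ with $\|w\|\le 10$ and $\langle x_n,w\rangle=2$. If $\|v\|\le 1$, then $v+w$ belongs to $P$ and agrees with $v$ on $F$. Thus the weak$^\star$ closure of $P$ contains the unit ball. By Lemma \ref{lem:key}, each ray equals $N(K_x)$ for a norm-closed bounded set $K_x$, and Lemma \ref{lem:rays} applies.
\end{proof}

\begin{example}
Every proper pointed cone $C\subseteq c_0$ is represented by the closed bounded convex sets
$$
\Big\{y\in\ell_1:\|y\|_1\le 3,\ \sum_n y_n=1,\ \langle x,y\rangle+\sum_n 2^{-n}y_n^2\le 0\Big\},\qquad x\notin C.
$$
Indeed, Lemma \ref{lem:key} applies with the unit vectors $e_n$, because each $v$ in the unit ball of $\ell_1$ is the weak$^\star$ limit of $v+(1-\sum_n v_n)e_m$ as $m\to\infty$.
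\end{example}

\section{Representations by translates of a single set}\label{sec:universal}

So far, the shape of the sets has been allowed to vary. We now fix it in advance.

\begin{defi}
Let $(X,Y)$ be a dual pair. A nonempty set $K\subseteq Y$ is \emph{universal} if every pointed cone of $X$ is represented by a family of translates of $K$.
\end{defi}

By Lemma \ref{lem:rays}, this means that for each $x\neq 0$ there is $y\in Y$ with $N(K-y)=\ray(x)$. We call $K$ \emph{supportless} if no nonzero $x\in X$ attains its supremum on $K$.

A norm is \emph{strictly convex} if $\|a+b\|<\|a\|+\|b\|$ for all linearly independent $a,b$. Equivalently, equality holds for nonzero $a,b$ only when $b\in\ray(a)$. A Banach space is \emph{Asplund} if each of its separable subspaces has a separable dual. This is equivalent to the Radon--Nikod\'ym property of the dual, and it implies that every continuous convex function on the space is Fr\'echet differentiable on a dense set; see \cite[Theorems 2.34 and 5.7]{Phelps}.

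\begin{thm}\label{thm:universal}
Let $X$ be a Banach space with $\dim X\ge 2$. Then every universal subset of $Y=X'$ is bounded, and the following hold.
\begin{enumerate}
\item A universal set exists if and only if $X$ has an equivalent strictly convex norm.
\item A norm-closed universal set exists if and only if $X$ has an equivalent strictly convex norm and is not Asplund.
\item A norm-closed convex universal set exists if $X$ has an equivalent strictly convex norm and contains an isomorphic copy of $\ell_1$. The converse holds if $X$ is a Banach lattice.
\end{enumerate}
\end{thm}

For instance, (iii) applies to $\ell_1$, $\ell_\infty$, $L_1[0,1]$, and $\mathrm{C}[0,1]$. For $c_0$, on the other hand, closed bounded convex sets represent all pointed cones, but no closed set is universal.

The proof needs four lemmas. The first two are stated for dual pairs, in view of Section \ref{sec:appl}.

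\begin{lem}\label{lem:sufficient}
Let $(X,Y)$ be a dual pair, and let $A,U\subseteq Y$ be nonempty weak$^\star$ compact sets such that $h_U$ is a strictly convex norm on $X$. Then every supportless set $K$ with $h_K=h_A+h_U$ is universal.
\end{lem}
\begin{proof}
Fix $x\neq 0$, choose maximizers $a\in A$ and $u\in U$ of $\langle x,\cdot\rangle$, and set $y:=a+u$. Then $\langle x,y\rangle=h_K(x)$. This supremum is not attained, so $\ray(x)\subseteq N(K-y)$.

Conversely, if $z\in N(K-y)$, then $z\neq 0$ and $h_A(z)+h_U(z)\le\langle z,a\rangle+\langle z,u\rangle$. This forces $h_U(z)=\langle z,u\rangle$. Hence $h_U(x+z)\ge\langle x+z,u\rangle=h_U(x)+h_U(z)$, and strict convexity yields $z\in\ray(x)$.
\end{proof}

The next lemma produces supportless sets. Case (a) adapts a familiar device from the theory of the Radon--Nikod\'ym property, in which separated sets are pulled slightly inside a convex set; cf.\ \cite{HM}.

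\begin{lem}\label{lem:escape}
Let $(X,Y)$ be a dual pair, and let $Y$ carry a norm for which every $\langle x,\cdot\rangle$ is continuous. Fix $\varepsilon>0$ and nonempty bounded weak$^\star$ compact sets $A,U\subseteq Y$. Suppose that $U$ is convex, that $\|u\|\le\varepsilon$ for all $u\in U$, and that $h_U$ is a norm on $X$. Let $(A_k)$ be a sequence of weak$^\star$ dense subsets of $A$ satisfying one of the following:
\begin{enumerate}[label={\rm (\alph*)}]
\item $\dist(A_k,A_l)\ge 3\varepsilon$ whenever $k\neq l$;
\item the sets $A_k$ are convex and decreasing, and $\sup_k\dist(y,A_k)>\varepsilon$ for every $y\in Y$.
\end{enumerate}
Then there is a norm-closed bounded supportless set $K$ with $h_K=h_A+h_U$. In case \textup{(b)}, it can be chosen convex.
\end{lem}
\begin{proof}
Put $L_k:=A_k+(1-1/k)U$. Let $K$ be the norm closure of $\bigcup_kL_k$ in case (a), and its norm-closed convex hull in case (b). Then $K$ is bounded. By density, $h_{L_k}=h_A+(1-1/k)h_U$. Therefore $h_K=h_A+h_U$ and
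\begin{equation}\label{eq:gap}
h_{L_k}=h_K-h_U/k.
\end{equation}
Suppose that $\langle x,y\rangle=h_K(x)$ for some $x\neq 0$ and $y\in K$. Note that $h_U(x)>0$.

\medskip

\textsc{Case (a).} The sets $L_k$ are at mutual distance at least $\varepsilon$. Hence $y$ lies in the closure of a single $L_k$, which contradicts \eqref{eq:gap}.

\medskip

\textsc{Case (b).} Each $L_k$ is convex. So $y$ is the norm limit of finite convex combinations $y_n=\sum_k\lambda_{n,k}y_{n,k}$ with $y_{n,k}\in L_k$. By \eqref{eq:gap},
$$
h_U(x)\sum\nolimits_k\lambda_{n,k}/k\le h_K(x)-\langle x,y_n\rangle\longrightarrow 0.
$$
Thus $\sum_{k<m}\lambda_{n,k}\to 0$ for each fixed $m$. The convex function $\dist(\cdot,A_m)$ is at most $\varepsilon$ on $L_k$ if $k\ge m$, and at most $\varepsilon+\mathrm{diam}(A)$ on every $L_k$. It follows that
$$
\dist(y_n,A_m)\le\varepsilon+\mathrm{diam}(A)\sum\nolimits_{k<m}\lambda_{n,k}.
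$$
In the limit, $\dist(y,A_m)\le\varepsilon$ for every $m$, contrary to (b).
\end{proof}

Here is a model for condition (b).

\begin{lem}\label{lem:cube}
Endow the cube $Q:=[0,1]^{\mathbf{N}^2}$ with the product topology. There is a decreasing sequence $(E_k)$ of dense convex subsets of $Q$ such that, in the supremum norm,
$$
\forall t\in\ell_\infty(\mathbf{N}^2),\quad\sup\nolimits_k\dist(t,E_k)\ge 1/2.
$$
\end{lem}
\begin{proof}
Let $E_k$ consist of all $e\in Q$ such that $\lim_je_{i,j}=1$ for every $i\le k$, and $\lim_je_{i,j}=0$ for all but finitely many $i$. These sets are nonempty, convex, and decreasing. They are dense, since changing finitely many coordinates of a point of $Q$ does not affect membership.

Suppose that $\dist(t,E_k)<1/2$ for all $k$. Taking $k=1$, we find $i$ with $\limsup_jt_{i,j}<1/2$. Taking $k=i$, we get $\liminf_jt_{i,j}>1/2$, which is impossible.
\end{proof}

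Finally, we lift dense sets from the dual of a subspace by a standard minimality argument.

\begin{lem}\label{lem:lift}
Let $J:W\to X$ be an isomorphic embedding of Banach spaces, with adjoint $J':X'\to W'$. Let $Q\subseteq W'$ be nonempty and weak$^\star$ compact, and let $(E_k)$ be weak$^\star$ dense subsets of $Q$. Then there is a nonempty weak$^\star$ compact $A\subseteq X'$ in which each set
$$
A_k:=\{y\in A:J'y\in E_k\}
$$
is weak$^\star$ dense. If $Q$ and all the $E_k$ are convex, then $A$ can be chosen convex.
\end{lem}
\begin{proof}
Consider the weak$^\star$ compact sets $A\subseteq X'$ with $J'(A)=Q$; in the convex case, consider only the convex ones. By the Hahn--Banach theorem, the intersection of $(J')^{-1}(Q)$ with a large closed ball is such a set. By compactness, so is the intersection of any chain of them. Zorn's lemma gives a minimal one, $A$.

The weak$^\star$ closure of $A_k$ is a compact subset of $A$, convex in the convex case. Its image is a compact subset of $Q$ containing $E_k$, hence it is $Q$. By minimality, this closure equals $A$.
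\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
\textsc{Necessity.} Let $K$ be universal, and write $h:=h_K$. For each $x\neq 0$, pick $y_x\in Y$ with $N(K-y_x)=\ray(x)$. Then
\begin{equation}\label{eq:strict}
\forall y\in K,\quad\langle x,y\rangle<\langle x,y_x\rangle.
\end{equation}
By the uniform boundedness principle, $K$ is bounded, so $h$ is continuous.

If $z\notin\ray(x)$, then $z\notin N(K-y_x)$, whence $h(z)\ge\langle z,y_x\rangle$. Such vectors $z$ are dense, so the inequality holds on all of $X$. Together with \eqref{eq:strict}, this shows that $h(x)=\langle x,y_x\rangle$ and that this supremum is not attained. As $x$ is arbitrary, $K$ is supportless. Consequently, every nonzero $z$ with $h(z)=\langle z,y_x\rangle$ belongs to $N(K-y_x)=\ray(x)$.

Let $a,b$ be linearly independent and $x:=a+b$. Neither $a$ nor $b$ lies in $\ray(x)$, so
$$
h(a)+h(b)>\langle a,y_x\rangle+\langle b,y_x\rangle=h(a+b).
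$$
Therefore $z\mapsto\|z\|+h(z)+h(-z)$ is an equivalent strictly convex norm.

Suppose now that $K$ is also norm-closed and that $X$ is Asplund. Then $h$ has a Fr\'echet derivative $y$ at some $x\neq 0$. Choose $y_n\in K$ with $\eta_n:=h(x)-\langle x,y_n\rangle\to 0$. For every $z\in X$,
$$
\langle z,y_n-y\rangle\le h(x+z)-h(x)-\langle z,y\rangle+\eta_n.
$$
Take the supremum over $\|z\|\le r$, divide by $r$, and let first $n\to\infty$ and then $r\to 0$. This gives $\|y_n-y\|\to 0$. So $y\in K$ and $\langle x,y\rangle=h(x)$, which is impossible because $K$ is supportless. The conditions in (i) and (ii) are therefore necessary.

By a theorem of Lotz, the dual of a Banach lattice containing no copy of $\ell_1$ has the Radon--Nikod\'ym property; see \cite{GS}. Such a lattice is Asplund, which proves the converse in (iii).

\medskip

\textsc{Sufficiency.} We may assume that the norm of $X$ is strictly convex. Let $B$ be the closed unit ball of $Y$.

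(i) The open unit ball of $Y$ is supportless. It is universal by Lemma \ref{lem:sufficient}, with $A=\{0\}$ and $U=B$.

(ii) Let $W\subseteq X$ be a closed separable subspace with nonseparable dual, and let $J$ be the inclusion. For some $\varepsilon>0$, the unit ball of $W'$ contains an uncountable set $T$ whose points are at mutual distance at least $3\varepsilon$. The weak$^\star$ topology of this ball has a countable base. Delete from $T$ the points of every basic open set which meets $T$ in a countable set. Only countably many points are lost, so we may assume that each nonempty relatively weak$^\star$ open subset of $T$ is uncountable.

Let $(V_i)$ be a countable base of nonempty relatively weak$^\star$ open subsets of $T$, and choose pairwise distinct points $t_{i,k}\in V_i$ for $i,k\in\mathbf{N}$. The sets $E_k:=\{t_{i,k}:i\in\mathbf{N}\}$ are disjoint, and each is dense in the weak$^\star$ closure $Q$ of $T$. Take $A$ and $(A_k)$ from Lemma \ref{lem:lift}. Since $\|J'\|\le 1$, condition (a) of Lemma \ref{lem:escape} holds. Lemmas \ref{lem:escape} and \ref{lem:sufficient}, with $U=\varepsilon B$, give a norm-closed universal set.

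(iii) Let $J:\ell_1(\mathbf{N}^2)\to X$ be an isomorphic embedding with $\|J\|\le 1$, and take $Q$ and $(E_k)$ from Lemma \ref{lem:cube}. On $Q$, the product and weak$^\star$ topologies coincide. The convex case of Lemma \ref{lem:lift} gives $A$ and a decreasing sequence $(A_k)$ of weak$^\star$ dense convex subsets of $A$. For every $y\in Y$,
$$
\sup\nolimits_k\dist(y,A_k)\ge\sup\nolimits_k\dist(J'y,E_k)\ge 1/2.
$$
So condition (b) of Lemma \ref{lem:escape} holds with $\varepsilon=1/3$. Lemmas \ref{lem:escape} and \ref{lem:sufficient}, with $U=\varepsilon B$, give a norm-closed convex universal set.
\end{proof}

\begin{rmk}
In the proof of (iii), strict convexity enters only through Lemma \ref{lem:sufficient}. Hence the dual of every Banach space containing $\ell_1$ has a nonempty norm-closed bounded convex supportless subset. This is the theorem of Morris \cite{Morris} without the hypothesis of weak compact generation. We do not know whether a Banach space of dimension at least two with no copy of $\ell_1$ can have a norm-closed convex universal set in its dual.
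\end{rmk}

\section{Applications in Decision Theory}\label{sec:appl}

Preferences are linked to cones by Aumann's construction \cite{Aumann}. A binary relation $\mathcal{R}$ on a convex set $S$ satisfies the \emph{independence axiom} if
$$
(a,b)\in\mathcal{R}\iff(\alpha a+(1-\alpha)c,\ \alpha b+(1-\alpha)c)\in\mathcal{R}
$$
for all $a,b,c\in S$ and $\alpha\in(0,1)$. If $\mathcal{R}$ is also reflexive, then the pointed cone $C_{\mathcal{R}}:=\{\lambda(a-b):\lambda\ge 0,(a,b)\in\mathcal{R}\}$ satisfies
\begin{equation}\label{eq:aumann}
\forall a,b\in S,\qquad(a,b)\in\mathcal{R}\iff a-b\in C_{\mathcal{R}};
\end{equation}
see \cite[Example 4.1]{LP}.

Let $Z$ be a nonempty separable metric space, $\Delta(Z)$ the set of its Borel probability measures, and $\mathrm{ca}(Z)$ the space of its finite signed Borel measures. Give the space $\mathrm{C}_b(Z)$ of bounded continuous functions the supremum norm. Integration makes $(\mathrm{ca}(Z),\mathrm{C}_b(Z))$ a dual pair, and we write $\mathbf{E}_p[u]:=\langle p,u\rangle$ for $p\in\Delta(Z)$. By the Jordan decomposition, each element of
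$$
\Sigma:=\{\mu\in\mathrm{ca}(Z):\mu(Z)=0\}
$$
is a positive multiple of $p-q$ for some $p,q\in\Delta(Z)$.

By \cite[Theorem 1]{HOR}, every reflexive relation $\mathcal{R}$ on $\Delta(Z)$ satisfying independence admits a nonempty family $\mathscr{U}$ of nonempty subsets of $\mathrm{C}_b(Z)$ such that
\begin{equation}\label{eq:lotteries}
(p,q)\in\mathcal{R}\iff\forall K\in\mathscr{U},\exists u\in K,\,\,\mathbf{E}_p[u]\ge\mathbf{E}_q[u].
\end{equation}
For prize spaces such as $\mathbf{R}$, one closed bounded convex set of utilities serves for all these relations.

\begin{cor}\label{cor:lotteries}
Let $Z$ be a separable metric space with at least three points. The following are equivalent:
\begin{enumerate}
\item $Z$ is not compact;
\item there is a closed bounded convex set $K\subseteq\mathrm{C}_b(Z)$ such that every reflexive relation on $\Delta(Z)$ satisfying independence has a representation \eqref{eq:lotteries} by translates of $K$;
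\item every reflexive relation on $\Delta(Z)$ satisfying independence has a representation \eqref{eq:lotteries} by closed bounded convex sets.
\end{enumerate}
\end{cor}
\begin{proof}
(i) $\implies$ (ii). Let $(u_n)$ enumerate the constant $1$ and the finite products of the functions $\min\{1,d(\cdot,z)\}$, with $z$ in a countable dense subset of $Z$. This family is closed under products and generates the Borel $\sigma$-algebra. By the monotone class theorem, it separates the points of $\mathrm{ca}(Z)$. The set
$$
U:=\Big\{\frac13\sum_n2^{-n}a_nu_n:\sum_na_n^2\le 1\Big\}
$$
is convex and lies in the ball of radius $1/3$. It is weak$^\star$ compact, being a continuous image of the weakly compact unit ball of $\ell_2$. Also, $h_U(\mu)=\frac13(\sum_n4^{-n}\langle\mu,u_n\rangle^2)^{1/2}$ is a strictly convex norm.

Choose distinct points $z_n\in Z$ with no cluster point, and radii $r_n\in(0,1/n]$ with $2r_n\le d(z_n,z_m)$ for all $m\neq n$. The corresponding open balls are disjoint and form a locally finite family. Put $g_n:=\max\{0,1-d(\cdot,z_n)/r_n\}$. Identify $\mathbf{N}$ with $\mathbf{N}^2$, take $Q$ and $(E_k)$ from Lemma \ref{lem:cube}, and define the affine map
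$$
H:Q\to\mathrm{C}_b(Z),\qquad H(t):=\sum\nolimits_nt_ng_n.
$$
It is continuous into the weak$^\star$ topology, since $\sum_n|\langle\mu,g_n\rangle|\le|\mu|(Z)$ for every $\mu$. So $A:=H(Q)$ is bounded and weak$^\star$ compact, and the sets $A_k:=H(E_k)$ are convex, decreasing, and weak$^\star$ dense in $A$. As $H(t)(z_n)=t_n$, every $u\in\mathrm{C}_b(Z)$ satisfies
$$
\sup\nolimits_k\dist(u,A_k)\ge\sup\nolimits_k\dist\big((u(z_n))_n,E_k\big)\ge 1/2.
$$
Lemmas \ref{lem:escape} and \ref{lem:sufficient} give a closed bounded convex universal set $K$. Now (ii) follows from \eqref{eq:aumann}.

\medskip

(ii) $\implies$ (iii). Translates of $K$ are closed, bounded, and convex.

\medskip

(iii) $\implies$ (i). Suppose that $Z$ is compact. Fix a nonzero $\mu\in\Sigma$, and let $(p,q)\in\mathcal{R}$ if and only if $p-q\notin\ray(\mu)$. This relation is reflexive and satisfies independence. By (iii), there is a nonempty closed bounded convex set $K$ with $N(K)\cap\Sigma=\ray(\mu)$. In particular, $K$ contains no constant function.

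The convex set $K+\mathbf{R}\mathbf{1}$ therefore misses $0$, and it is closed because $K$ is closed and bounded. By separation and the Riesz representation theorem, some $\nu\in\mathrm{ca}(Z)$ has negative supremum on it. Thus $\nu\in\Sigma$ and $h_K(\nu)<0$. Since $K$ is bounded, $N(K)\cap\Sigma$ contains a neighborhood of $\nu$ in $\Sigma$ for the total variation norm. This is impossible, as $\dim\Sigma\ge 2$.
\end{proof}

We turn to uncertainty. Let $\Omega$ be a nonempty finite set. An \emph{act} is a map $f:\Omega\to\Delta(Z)$, and lotteries are identified with constant acts. The question \cite[OP4]{HOR} asks for the structure of affine, monotone, and state independent preferences over acts in the absence of continuity, completeness, or transitivity. We treat the case where none of these three properties is assumed. As in Proposition \ref{prop:dense}, we intersect the half-spaces $G_x$ with a prescribed set of functionals, here those given by a probability and a utility. Sets of such pairs were used for transitive preferences with continuity assumptions by Nau \cite{Nau} and by Galaabaatar and Karni \cite{GK}.

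For $p,q\in\Delta(Z)$ and $a\in[0,1]^\Omega$, let $p_aq$ be the act $\omega\mapsto a(\omega)p+(1-a(\omega))q$. We call a relation $\mathcal{R}$ on acts \emph{state independent} if
$$
(p_aq,q)\in\mathcal{R}\implies(p_bq,q)\in\mathcal{R}
$$
for all $p,q\in\Delta(Z)$ and all $a,b\in[0,1]^\Omega$ such that $b$ vanishes wherever $a$ does. In words, if one shift from $q$ towards $p$ is acceptable, then so is any other which involves no new states. The relation is \emph{monotone} if $(f,g)\in\mathcal{R}$ whenever $(f(\omega),g(\omega))\in\mathcal{R}$ for all $\omega$.

\begin{cor}\label{cor:acts}
Let $\Omega$ be a nonempty finite set and $Z$ a nonempty separable metric space. A relation $\mathcal{R}$ on $\Delta(Z)^\Omega$ is reflexive, state independent, and satisfies independence if and only if there is a nonempty family $\mathscr{K}$ of nonempty subsets of $\Delta(\Omega)\times\mathrm{C}_b(Z)$ such that $(f,g)\in\mathcal{R}$ exactly when
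\begin{equation}\label{eq:acts}
\forall K\in\mathscr{K},\exists(\pi,u)\in K,\quad\sum_\omega\pi(\omega)\mathbf{E}_{f(\omega)}[u]\ge\sum_\omega\pi(\omega)\mathbf{E}_{g(\omega)}[u].
\end{equation}
Such a relation is monotone if and only if $\mathscr{K}$ can be chosen so that each $K\in\mathscr{K}$ contains $\{\delta_\omega\}\times\mathrm{pr}(L)$ for some $\omega\in\Omega$ and $L\in\mathscr{K}$. Here $\mathrm{pr}$ is the projection onto $\mathrm{C}_b(Z)$.
\end{cor}
\begin{proof}
\textsc{If part.} Reflexivity and independence are immediate. For the acts $p_aq$ and $q$, the inequality in \eqref{eq:acts} reads $\mathbf{E}_\pi[a]\,\langle p-q,u\rangle\ge 0$. If it holds, then either $\langle p-q,u\rangle\ge 0$, or $\mathbf{E}_\pi[a]=0$ and hence $\mathbf{E}_\pi[b]=0$. In both cases it holds with $b$ in place of $a$.

\medskip

\textsc{Only If part.} Let $C:=C_{\mathcal{R}}\subseteq\Sigma^\Omega$. If $C=\Sigma^\Omega$, the single set $\Delta(\Omega)\times\{0\}$ works for both assertions. Otherwise, for $x\in\Sigma^\Omega$ write $x_\pi:=\sum_\omega\pi(\omega)x(\omega)$, and define
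$$
K_x:=\{(\pi,u):\langle x_\pi,u\rangle<0\},\qquad\mathscr{K}:=\{K_x:x\in\Sigma^\Omega\setminus C\}.
$$
The set $K_x$ is nonempty whenever $x\neq 0$. By \eqref{eq:aumann}, it is enough to prove that $z\in C$ and $K_x\subseteq K_z$ imply $x\in C$.

By \eqref{eq:linear}, the inclusion $K_x\subseteq K_z$ implies that $x_\pi$ is a nonnegative multiple of $z_\pi$ for every $\pi$. In particular, $x(\omega)=\lambda_\omega z(\omega)$ with $\lambda_\omega\ge 0$. If $z(\omega)$ and $z(\omega')$ are nonzero and lie on different rays, then $\lambda_\omega=\lambda_{\omega'}$. Indeed, if they are linearly independent, take $\pi$ uniform on $\{\omega,\omega'\}$. If they point in opposite directions, take $\pi$ supported on $\{\omega,\omega'\}$ with $z_\pi=0$, so that
$$
0=x_\pi=\pi(\omega)(\lambda_\omega-\lambda_{\omega'})z(\omega).
$$

Therefore, if the nonzero values of $z$ occupy at least two rays, then all the corresponding $\lambda_\omega$ coincide. So $x$ is a nonnegative multiple of $z$ and lies in $C$. In the remaining case, after multiplying $z$ and $x$ by positive scalars, we have $z=a\,(p-q)$ and $x=b\,(p-q)$. Here $p,q\in\Delta(Z)$, $a,b\in[0,1]^\Omega$, and $b$ vanishes wherever $a$ does. That is, $z=p_aq-q$ and $x=p_bq-q$. State independence and \eqref{eq:aumann} give $x\in C$.

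\medskip

For the second assertion, let $\mathcal{R}$ be monotone and $x\in\Sigma^\Omega\setminus C$. Write $x$ as a positive multiple of $f-g$ for some acts $f,g$. Then $(f,g)\notin\mathcal{R}$, so $(f(\omega),g(\omega))\notin\mathcal{R}$ for some $\omega$. The constant map $\bar{x}$ with value $x(\omega)$ is thus outside $C$. Hence $L:=K_{\bar{x}}=\Delta(\Omega)\times G_{x(\omega)}$ belongs to $\mathscr{K}$, and $\{\delta_\omega\}\times\mathrm{pr}(L)\subseteq K_x$.

Conversely, suppose that $\mathscr{K}$ has the stated property and that $(f(\omega),g(\omega))\in\mathcal{R}$ for all $\omega$. Given $K\in\mathscr{K}$, take the corresponding $\omega$ and $L$. Applying \eqref{eq:acts} to the constant acts $f(\omega)$ and $g(\omega)$, we find $u\in\mathrm{pr}(L)$ with $\mathbf{E}_{f(\omega)}[u]\ge\mathbf{E}_{g(\omega)}[u]$. The pair $(\delta_\omega,u)\in K$ then satisfies the inequality in \eqref{eq:acts} for $f$ and $g$. Therefore $(f,g)\in\mathcal{R}$.
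\end{proof}

\end{document}
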